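# FINITE AND SUPERLINEAR CONVERGENCE OF PROXIMAL-LIKE METHODS FOR MONOTONE EQUILIBRIUM PROBLEMS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Fang and Li proved linear convergence of a proximal-like algorithm for equilibrium problems under a Lipschitz condition and two error bounds. We study two further algorithms. Our main result concerns monotone problems in $\mathbb R^n$ with a nonempty bounded solution set and an error bound of exponent $\theta$ for the dual gap function. With a suitable target order, Algorithm 1.3 terminates finitely if $\theta=1$, and converges with any prescribed order below $\theta/(1-\theta)$ if $1/2<\theta<1$. It uses inexact proximal steps with a fixed parameter. Differentiability, semismoothness, weak sharpness and uniqueness are not assumed, and the threshold $1/2$ is sharp. Algorithm 1.2 uses a more demanding control strategy and converges linearly on every solvable pseudomonotone problem, with no error bound or Lipschitz condition.

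*Key words and phrases.* Equilibrium problems, dual gap function, error bound, finite termination, superlinear convergence.

## 1. Introduction

Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ is a continuous function such that

**P1.** $f$ vanishes on the diagonal of $K\times K$;

**P2.** $f$ is convex in its second argument.

The equilibrium problem (EP) asks for a point $\bar x\in K$ with
$$f(\bar x,y)\ge0\quad\text{for all }y\in K.\tag{1.1}$$
Put $L_f(y):=\{x\in K:f(y,x)\le0\}$. The associated convex feasibility problem has the solution set $S:=\bigcap_{y\in K}L_f(y)$. This is the zero set of the *dual gap function*
$$F(x):=\sup_{y\in K}f(y,x)\quad(x\in K),\qquad F(x):=+\infty\quad(x\notin K),$$
which is nonnegative, convex and lower semicontinuous.

The function $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if it has the weaker property that $f(x,y)\ge0$ implies $f(y,x)\le0$. The following fact is [8, Theorem 2.1].

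**Proposition 1.1.** *Every point of $S$ solves EP. For pseudomonotone $f$, EP has no other solutions.*

Iusem and Sosa [8] solved EP by projecting onto the sets $L_f(y)$. Bao, Fang and Li [3] replaced the projection by the subproblem
$$m(y,\alpha;x):=\min_{z\in K}\left\{2\alpha[f(y,z)]_++\|z-x\|^2\right\},\tag{1.2}$$
where $[t]_+:=\max\{t,0\}$. We denote its minimizer by $z(y,\alpha;x)$. Their algorithm reads as follows.

**Algorithm BFL.**

**Step 0:** Take $x^0\in K$, $\eta\in(0,1)$ and $\{\alpha_k\}\subseteq[\underline\alpha,\overline\alpha]\subset(0,\infty)$. Let $k:=0$.

**Step 1:** Choose $y^k\in K$ with $f(y^k,x^k)\ge\eta F(x^k)$.

**Step 2:** Let $x^{k+1}:=z(y^k,\alpha_k;x^k)$, increase $k$ by one and return to Step 1.

Their main result [3, Theorem 4.4] gives linear convergence under four hypotheses. The set $L:=\bigcap_kL_f(y^k)$ must be nonempty. The function $\sup_kf(y^k,\cdot)$ must have Lipschitz error bounds on bounded sets. The individual functions $f(y^k,\cdot)$ must have such bounds uniformly in $k$. Finally, they assume

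**P3.** On each bounded subset of $K$, the functions $f(y,\cdot)$, $y\in K$, have a common Lipschitz constant.

Linear convergence is the usual consequence of a Lipschitz error bound. This is so for subgradient and truncated proximal methods [2, 14], projection methods [4] and restarted primal-dual methods [1]. For Hölder error bounds, the general theory of projection methods gives sublinear rates [10].

Faster convergence is known under other hypotheses. Finite termination holds under weak sharpness or linear conditioning [12, 13]. For variational inequalities on compact sets, Marcotte and Zhu [12] identify weak sharpness with the Lipschitz error bound for $F$, but under a paramonotonicity-type condition that excludes even a plane rotation. Superlinear convergence is available with proximal parameters tending to infinity [15], a residual error bound of exponent greater than one [11], differentiability [9], or a uniform semismoothness condition [5].

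We show that, for monotone $f$ and nonempty bounded $S$, the local error bound
$$\mathrm d(x,S)\le\gamma F(x)^\theta\tag{1.3}$$
is enough by itself. It gives finite termination for $\theta=1$ and superlinear convergence for every $\theta>1/2$ (Theorem 4.5). To our knowledge, neither conclusion was known in this generality.

Our first algorithm addresses the separate question of linear convergence without error bounds. It measures violation by the optimal value of (1.2).

**Algorithm 1.2.**

**Step 0:** Take $x^0\in K$ and $\eta\in(0,1)$. Let $k:=0$.

**Step 1:** Choose $y^k\in K$ and $\alpha_k>0$ with
$$m(y^k,\alpha_k;x^k)\ge\eta\sup_{y\in K,\ \alpha>0}m(y,\alpha;x^k).$$

**Step 2:** Let $x^{k+1}:=z(y^k,\alpha_k;x^k)$, increase $k$ by one and return to Step 1.

The second algorithm is intended for monotone $f$ and needs no maximization over $y$. Fix $\alpha>0$, and for $y\in K$ put
$$T(y):=\{h\in\mathbb R^n:\langle h,z-y\rangle\le f(y,z)\text{ for all }z\in K\}.$$
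A *proximal pair* at $u\in\mathbb R^n$ is a pair $(y,h)$ with
$$y\in K,\qquad h\in T(y),\qquad\|\alpha h-(u-y)\|\le\tfrac12\|u-y\|.\tag{1.4}$$
Its *residual* is $r:=\|u-y\|$. When $r>0$, its *hyperplane* is $H:=\{x:\langle h,x-y\rangle=0\}$. This relative error criterion comes from Solodov and Svaiter [16]. For a Lipschitz variational inequality and small $\alpha$, one forward-backward step provides a pair (Remark 2.4). Every point generated below is stored with one proximal pair.

The *basic method* is either the iteration of [16], which projects the current point onto its hyperplane, or, when P3 holds, Algorithm BFL preceded by a projection onto $K$.

The *cycle* from $u^0$ is the following list of at most $n+1$ points. Suppose that $i<n$, that $u^0,\dots,u^i$ have positive residuals, and that their hyperplanes $H_0,\dots,H_i$ have a common point. Then $u^{i+1}$ is the projection of $u^0$ onto $H_0\cap\dots\cap H_i$. Otherwise the list ends. This construction, and its coupling with a slower method, are adapted from Charisopoulos and Davis [5].

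Finally, let $v^0,v^1,\dots$ run periodically through the $2n+1$ vectors $0,e_1,-e_1,\dots,e_n,-e_n$. Put $\xi^0:=0$ and $\xi^j:=v^j/j$ for $j\ge1$. We use the convention $t^\infty:=0$ for $0\le t<1$.

**Algorithm 1.3.**

**Step 0:** Take $x^0\in K$ and a target order $\nu\in(1,\infty]$. Let $k:=0$ and $j:=1$.

**Step 1:** Run the basic method from $x^k+\xi^j-\xi^{j-1}$ until it reaches a point $x^{k+1}$ with residual $r_{k+1}\le4^{-j}$. Increase $k$ and $j$ by one.

**Step 2:** Stop if $r_k=0$. Otherwise compute the cycle from $x^k$. Among its points within distance $\sqrt{r_k}$ of $x^k$, let $u$ have the least residual $r$.

**Step 3:** If $r\le r_k^\nu$, let $x^{k+1}:=u$ and $r_{k+1}:=r$, increase $k$ by one and return to Step 2. Otherwise return to Step 1.

Section 2 collects facts about proximal steps. Section 3 treats Algorithm 1.2 and also removes the uniform error bounds from [3, Theorem 4.4]. The main theorem is proved in Section 4, and Section 5 examines its scope through examples.

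## 2. Notations and preliminaries

For a nonempty closed convex set $Z$, the symbols $P_Z$, $\mathrm d(\cdot,Z)$, $\delta_Z$, $\sigma_Z$ and $\operatorname{ri}Z$ denote the projection, distance function, indicator function, support function and relative interior. The closed unit ball is $\mathbf B$, and $F^*$ is the Fenchel conjugate of $F$.

A sequence $\{x^k\}$ is *Fejér monotone* with respect to $Z$ if $\|x^k-z\|$ is nonincreasing for every $z\in Z$. Such a sequence is bounded, converges if it has a cluster point in $Z$, and satisfies
$$\|x^i-x^k\|\le2\,\mathrm d(x^k,Z)\quad\text{for }i\ge k.\tag{2.1}$$

**Definition 2.1.** Let $S\ne\emptyset$ and $\theta\in(0,1]$. We say that $F$ has an *error bound of exponent $\theta$* if there are $\gamma>0$ and $\delta\in(0,1]$ such that (1.3) holds for all $x\in K$ with $\mathrm d(x,S)\le\delta$.

By convexity of $F$ on the segment from $P_S(x)$ to $x$, such a bound implies
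$$F(x)\ge\mu\min\{\mathrm d(x,S)^{1/\theta},\mathrm d(x,S)\}\quad\text{for all }x\in\mathbb R^n,\tag{2.2}$$
with $\mu:=\gamma^{-1/\theta}\delta^{1/\theta-1}$.

Ky Fan's inequality [6] states that EP has a solution, under our standing assumptions, whenever $K$ is compact. The next lemma is a standard consequence.

**Lemma 2.2.** *Let $S\neq\emptyset$, $u\in\mathbb R^n$ and $\alpha>0$. Then some $y\in K$ satisfies $(u-y)/\alpha\in T(y)$ and $\|u-y\|\le\mathrm d(u,S)$.*

*Proof.* Put $d:=\mathrm d(u,S)$ and $K':=K\cap(u+(d+1)\mathbf B)$. Ky Fan's inequality gives $y\in K'$ with
$$\alpha f(y,z)-\langle u-y,z-y\rangle\ge0\quad\text{for all }z\in K'.$$
For $z=P_S(u)$ we have $f(y,z)\le0$. Hence $\langle u-y,z-y\rangle\le0$, and so $\|u-y\|\le d$. Thus $y$ is a local minimizer on $K$ of the displayed convex function of $z$, and the inequality extends to all $z\in K$. □

**Lemma 2.3** (cf. [16]). *Let $f$ be monotone and $S\ne\emptyset$. A proximal pair exists at every $u\in\mathbb R^n$, and each such pair has the following properties.*

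(i) *$\alpha\|h\|\le3r/2$ and $r\le3\,\mathrm d(u,S)$. Moreover, $r=0$ if and only if $u\in S$.*

(ii) *If $r>0$, then $h\ne0$. With $a:=h/\|h\|$, every $s\in S$ satisfies*
$$\langle a,u-s\rangle\ge\langle a,u-y\rangle\ge r/3,\qquad\|P_H(u)-s\|^2\le\|u-s\|^2-r^2/9.$$

*Proof.* Existence follows from Lemma 2.2. By (1.4), $\alpha\|h\|\le3r/2$ and $\alpha\langle h,u-y\rangle\ge r^2/2$. The definitions of $T$ and $S$ give
$$\langle h,y-s\rangle\ge0\quad\text{whenever }h\in T(y),\ s\in S.\tag{2.3}$$
These facts yield the first chain in (ii), and hence $r\le3\,\mathrm d(u,S)$. The last inequality in (ii) follows by expanding the square, since $P_H(u)=u-\langle a,u-y\rangle a$. If $r=0$, then $0\in T(u)$, so $u\in S$ by Proposition 1.1. □

**Remark 2.4.** In general, finding a proximal pair means solving a regularized EP inexactly. Suppose, however, that $\alpha M\le1/2$ and that $f$ satisfies the Lipschitz condition of Antipin type
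$$|f(x,z)-f(x,z')-f(x',z)+f(x',z')|\le M\|x-x'\|\,\|z-z'\|.$$
Put $u':=P_K(u)$, let $y$ minimize $2\alpha f(u',\cdot)+\|\cdot-u\|^2$ on $K$, and put $g:=(u-y)/\alpha$. Since $\|u'-y\|\le r$, we have
$$f(y,z)\ge\langle g,z-y\rangle-Mr\|z-y\|\quad\text{for all }z\in K.$$
The subdifferential sum rule gives $g\in T(y)+Mr\mathbf B$. Thus $(y,P_{T(y)}(g))$ is a proximal pair.

If $f(y,x)=\langle G(y),x-y\rangle+\varphi(x)-\varphi(y)$ with $G$ being $M$-Lipschitz, one may simply take $h=g+G(y)-G(u')$, as in Tseng's method [17].

## 3. Convergence analysis of Algorithm 1.2

Monotonicity is not assumed in this section. Strong convexity of the objective in (1.2) gives
$$\|z(y,\alpha;x)-s\|^2\le\|x-s\|^2-m(y,\alpha;x)\quad\text{for all }s\in L_f(y).\tag{3.1}$$
We first apply this to Algorithm BFL, using an argument in the manner of [2, 14].

**Proposition 3.1.** *Let $\{x^k\}$ and $\{y^k\}$ come from Algorithm BFL, and assume $L\ne\emptyset$ and P3. Then $\{x^k\}$ converges to a point of $S$. If $\mathrm d(x^k,L)\le\gamma F(x^k)$ for some $\gamma>0$ and all $k$, the convergence is linear.*

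*Proof.* By (3.1), $\{x^k\}$ is Fejér monotone with respect to $L$, and the numbers $m_k:=m(y^k,\alpha_k;x^k)$ are summable. Let $l>0$ be a constant from P3 for a bounded set containing the sequence, and put $f_k:=f(y^k,x^k)\ge\eta F(x^k)$. Then
$$m_k\ge\min_{t\ge0}\{2\underline\alpha[f_k-lt]_++t^2\}\ge\min\{\underline\alpha f_k,\ f_k^2/l^2\}.$$
Hence $f_k\to0$ and $F(x^k)\to0$. All cluster points lie in $S\subseteq L$, so the sequence converges.

For large $k$ we have $m_k\ge f_k^2/l^2$. Under the additional hypothesis, (3.1) therefore gives
$$\mathrm d^2(x^{k+1},L)\le\Big(1-\frac{\eta^2}{\gamma^2l^2}\Big)\mathrm d^2(x^k,L),$$
and (2.1) finishes the proof. □

Since $[\sup_kf(y^k,\cdot)]_+\le F$, this contains [3, Theorem 4.4] without its uniform error bounds. For Algorithm 1.2, the next identity takes the place of the remaining error bound and of P3.

**Lemma 3.2.** *Suppose that $S$ is nonempty and equals the solution set of EP. Then, for every $x\in K$,*
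$$\sup_{y\in K,\ \alpha>0}m(y,\alpha;x)=\sup_{y\in K}\mathrm d^2(x,L_f(y))=\mathrm d^2(x,S).$$

*Proof.* Clearly $m(y,\alpha;x)\le\mathrm d^2(x,L_f(y))\le\mathrm d^2(x,S)$. Let $y_\alpha$ be given by Lemma 2.2 with $u=x$. For $z\in K$,
$$2\alpha[f(y_\alpha,z)]_++\|z-x\|^2\ge2\langle x-y_\alpha,z-y_\alpha\rangle+\|z-x\|^2=\|x-y_\alpha\|^2+\|z-y_\alpha\|^2.$$
Thus $m(y_\alpha,\alpha;x)\ge\|x-y_\alpha\|^2$. The points $y_\alpha$ are bounded and satisfy $f(y_\alpha,z)\ge\langle x-y_\alpha,z-y_\alpha\rangle/\alpha$. Their cluster points as $\alpha\to\infty$ therefore solve EP and lie in $S$. Hence $\liminf_{\alpha\to\infty}\|x-y_\alpha\|\ge\mathrm d(x,S)$. □

**Theorem 3.3.** *Suppose that $S$ is nonempty and equals the solution set of EP, as it does for every solvable pseudomonotone problem. Then Algorithm 1.2 is well defined, and its iterates converge to some $x^*\in S$ with*
$$\|x^k-x^*\|\le2(1-\eta)^{k/2}\,\mathrm d(x^0,S).$$

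*Proof.* By Lemma 3.2, the supremum in Step 1 is finite, so the step can be carried out. By (3.1), the sequence is Fejér monotone with respect to $S$, and $\mathrm d^2(x^{k+1},S)\le(1-\eta)\mathrm d^2(x^k,S)$. Now use (2.1). □

The rate depends on $\eta$ alone. The price is a control of remotest set type, which can be as hard to carry out as solving EP.

## 4. Convergence analysis of Algorithm 1.3

In this section $f$ is monotone, $S$ is nonempty and bounded, and $F$ has an error bound of exponent $\theta\in(1/2,1]$. Put
$$q:=\frac{\theta}{1-\theta}\in(1,\infty].$$
The algorithm commutes with translations. Its iterates are also unchanged when $f$ is divided by $\mu$ and the proximal parameters are multiplied by $\mu$. We may therefore assume that $0\in\operatorname{ri}S$ and that $\mu=1$ in (2.2).

Let $V$ be the linear span of $S$, and let $P$ and $Q$ be the projections onto $V$ and $V^\perp$. For $\rho\in(0,1]$ put
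$$S_\rho:=\{s\in S:s+\rho(\mathbf B\cap V)\subseteq S\}.$$

We shall show that hyperplanes generated near $\operatorname{ri}S$ almost contain $S$. This supplies the semismoothness-type estimate that is a hypothesis in [5]. Following the idea behind Fitzpatrick's representation of monotone operators [7], set
$$\Gamma_0:=\{(y,g,t)\in K\times\mathbb R^n\times\mathbb R:\langle g,x\rangle-t\le f(y,x)\text{ for all }x\in K\},$$
and let $\Gamma$ be its closed convex hull. Then
$$\langle g,y'\rangle+\langle g',y\rangle\le t+t'\quad\text{for all }(y,g,t),(y',g',t')\in\Gamma.\tag{4.1}$$
On $\Gamma_0$ this follows from monotonicity. It extends to $\Gamma$ because it is affine and continuous in each triple separately. Each $f(y,\cdot)+\delta_K$ is the supremum of its affine minorants, so we also have
$$F(x)=\sup\{\langle g,x\rangle-t:(y,g,t)\in\Gamma_0\}\quad\text{for all }x\in\mathbb R^n.\tag{4.2}$$

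**Lemma 4.1.** *There are constants $D,\beta\ge1$ with $S\subseteq(D-1)\mathbf B$, and points $y(g)\in D\mathbf B$ defined for $\|g\|\le1/2$, such that*
$$\big(y(g),\,g,\,\sigma_S(g)+\|g\|^{q+1}\big)\in\Gamma.\tag{4.3}$$
*For $g\in V^\perp$ these points satisfy*
$$|\langle g,y(g)\rangle|\le2\|g\|^{q+1},\qquad\|Qy(g)\|\le\beta\|g\|.\tag{4.4}$$

*Proof.* Let $\|g\|<1$. The quantity $\|g\|d-\min\{d^{1/\theta},d\}$ can be positive only for $0<d<\|g\|^q$. Since $\langle g,x\rangle\le\sigma_S(g)+\|g\|\mathrm d(x,S)$, (2.2) gives
$$F^*(g)\le t_g:=\sigma_S(g)+\|g\|^{q+1}.$$

The function $\psi(g):=\inf\{t:(y,g,t)\in\operatorname{conv}\Gamma_0\text{ for some }y\}$ is convex. By (4.2), $\psi^*=F$, so $\psi$ is proper and its closure is $F^*$. As $F^*$ is finite on the open unit ball, $\psi=F^*$ there. Hence, for every $\varepsilon\in(0,1]$, there is $y$ with $(y,g,t_g+\varepsilon)\in\Gamma$.

Fix one such triple for each of the vectors $\pm e_i/2$. Testing (4.1) against these $2n$ triples bounds every coordinate of $y$, uniformly in $\|g\|\le1/2$ and $\varepsilon\in(0,1]$. Letting $\varepsilon\to0$ along a subsequence proves (4.3), with a suitable $D$.

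Now let $g\in V^\perp$, so that $\sigma_S(\pm g)=0$, and write $b(g):=Qy(g)$. The midpoint $\bar y$ of $y(g)$ and $y(-g)$ satisfies $(\bar y,0,\|g\|^{q+1})\in\Gamma$. By (4.1) and (4.2), $F(\bar y)\le\|g\|^{q+1}$. Thus $\mathrm d(\bar y,S)\le\|g\|^q$ by (2.2), and
$$\|b(g)+b(-g)\|\le2\|g\|^q.\tag{4.5}$$
In particular, $b(0)=0$. For $g,g'\in V^\perp$ of norm at most $t\le1/2$, (4.1) gives
$$\langle g,b(g')\rangle+\langle g',b(g)\rangle\le2t^{q+1}.\tag{4.6}$$
Replacing $g$ by $-g$ and using (4.5), we see that the left side of (4.6) is also at least $-4t^{q+1}$. The choice $g'=g$, $t=\|g\|$ proves the first part of (4.4).

For the second part, assume $V^\perp\ne\{0\}$ and put
$$B(t):=\sup\{\|b(g)\|/t:g\in V^\perp,\ \|g\|=t\}.$$
Let $\|g\|=t'\in[t/2,t]$ and $b(g)\ne0$. Taking $g'=t\,b(g)/\|b(g)\|$ in (4.6) gives $t\|b(g)\|\le tt'B(t)+2t^{q+1}$. Hence
$$B(t')\le B(t)+4t^{q-1}.$$
Iterating from $B(1/2)\le2D$, we find that $B$ is bounded on $(0,1/2]$ by
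$$\beta:=2D+4\sum_{i\ge1}(2^{-i})^{q-1}.$$
This number is finite because $q>1$. □

**Lemma 4.2.** *Let $z\in K$ and $h\in T(z)$.*

(i) *If $\|h\|\le1/4$, then $\mathrm d(z,S)\le6D\|h\|^{1/2}$.*

(ii) *Let $s\in S_\rho$ and $\Lambda:=6D/\rho$. If $\|z-s\|\le\rho/2$ and $\Lambda\|h\|\le1/2$, then*
$$0\le\langle h,z-x\rangle\le2\Lambda(\Lambda\|h\|)^{q+1}\quad\text{for all }x\in S,\tag{4.7}$$
$$\mathrm d(z,S)\le\beta\|h\|+2\Lambda(\Lambda\|h\|)^q.\tag{4.8}$$

*Proof.* If $h=0$, then $z\in S$ and all claims hold. Assume $h\ne0$. Since $(z,h,\langle h,z\rangle)\in\Gamma_0$, (4.1) and (4.3) give
$$\langle g,z\rangle-\sigma_S(g)\le\|g\|^{q+1}+\langle h,z-y(g)\rangle\quad\text{for }\|g\|\le1/2.\tag{4.9}$$

(i) Let $d:=\mathrm d(z,S)>0$, $t:=\|h\|^{1/2}$ and $g:=t(z-P_S(z))/d$. Then $\sigma_S(g)=\langle g,P_S(z)\rangle$, so (4.9) yields $td\le t^2+t^2(d+2D)$. As $t\le1/2$, we get $d\le2(1+2D)t\le6Dt$.

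(ii) We have $\|z\|\le D$ and $Pz\in S_{\rho/2}$. Put $A:=\langle h,Qz\rangle$. Applying (2.3) to all points of $Pz+(\rho/2)(\mathbf B\cap V)$ gives $(\rho/2)\|Ph\|\le A$. Consequently,
$$A+\langle Ph,z-w\rangle\le(1+4D/\rho)A\le(\Lambda-1)A\quad\text{for }\|w\|\le D.\tag{4.10}$$
For $g\in V^\perp$ with $\|g\|\le1/2$, inequalities (4.9) and (4.10) imply
$$\langle g,Qz\rangle+\langle Qh,y(g)\rangle\le\|g\|^{q+1}+(\Lambda-1)A.\tag{4.11}$$

Take $g=\Lambda Qh$. The first term of (4.11) is then $\Lambda A$, so (4.4) gives
$$A\le(1+2/\Lambda)\|g\|^{q+1}\le2(\Lambda\|h\|)^{q+1}.$$
For $x\in S\subseteq V$ we have $\langle h,z-x\rangle=A+\langle Ph,z-x\rangle$. Thus (4.7) follows from (2.3) and (4.10).

Finally, $\mathrm d(z,S)=\|Qz\|$. If this is positive, take $g=\Lambda\|h\|Qz/\|Qz\|$ in (4.11). By (4.4),
$$\Lambda\|h\|\,\|Qz\|\le\beta\Lambda\|h\|^2+(2\Lambda-1)(\Lambda\|h\|)^{q+1},$$
which proves (4.8). □

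The rank argument in the next lemma is a version of the "lemma of alternatives" in [5].

**Lemma 4.3.** *There are constants $\kappa,C\ge1$, independent of $\rho$, with the following property. Let $d:=\mathrm d(u^0,S)>0$ and $s:=P_S(u^0)\in S_\rho$, and suppose that*
$$Cd/\rho\le1/2,\qquad\varepsilon:=C\rho^{-2}(Cd/\rho)^q\le d.\tag{4.12}$$
*Then the residual at $u^0$ is at least $d/\kappa$, and the cycle from $u^0$ contains a point $u^i$ with*
$$\|u^i-u^0\|\le2d,\qquad\mathrm d(u^i,S)\le\varepsilon.$$

*Proof.* Put $\kappa:=1+3(\beta+1)/(2\alpha)$. Consider square matrices of order at most $n+1$ with entries in $[-1,1]$ and diagonal entries at least $1/(3\kappa)$. For each order, the lower triangular ones form a compact set of invertible matrices. Hence there is $\tau\in(0,1]$ such that any matrix of this kind whose entries above the diagonal lie in $[-\tau,\tau]$ has an inverse of spectral norm at most $1/\tau$. Set
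$$C:=\max\{84D/\alpha,\ 72D^2(n+1)/\tau\},\qquad t:=Cd/\rho.$$

Let $u\notin S$ satisfy $\|u-u^0\|\le2d$, and let $(y,h)$ be its pair, with residual $r$. By Lemma 2.3,
$$r\le9d,\qquad\|y-s\|\le12d\le\rho/2,\qquad\Lambda\|h\|\le\frac{84Dd}{\alpha\rho}\le t\le\frac12.$$
Thus Lemma 4.2(ii) applies to $(y,h)$. With $a:=h/\|h\|$, (4.7) gives
$$0\le\langle a,y-x\rangle\le2\Lambda^2t^q=\frac{72D^2\varepsilon}{C}\le\frac{\tau\varepsilon}{n+1}\quad\text{for all }x\in S.\tag{4.13}$$
Since $\varepsilon\le d\le t$, we also have $2\Lambda^2t^{q-1}\le1$. By (4.8),
$$\mathrm d(u,S)\le r+(\beta+1)\|h\|\le\kappa r.\tag{4.14}$$
For $u=u^0$ this is the first assertion.

Suppose that the second assertion fails. Assume inductively that $i\le n$ and that $u^0,\dots,u^i$ are defined and lie within $2d$ of $u^0$. Then $d_j:=\mathrm d(u^j,S)>\varepsilon$ for $j\le i$. Let $(y^j,h^j)$ be the pair at $u^j$, and put
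$$a^j:=\frac{h^j}{\|h^j\|},\qquad\zeta^j:=\frac{u^j-P_S(u^j)}{d_j},\qquad W:=\big(\langle a^j,\zeta^l\rangle\big)_{0\le j,l\le i}.$$
By Lemma 2.3(ii) and (4.14), $W_{jj}\ge1/(3\kappa)$. For $j<l$ we have $u^l\in H_j$, so (4.13) gives
$$W_{jl}=\langle a^j,y^j-P_S(u^l)\rangle/d_l\in[0,\tau].$$
Therefore $W$ is invertible and $\|W^{-1}\|\le1/\tau$. Its rank is at most $n$, so $i<n$.

Let $\lambda$ solve $W\lambda=(\langle a^j,y^j-s\rangle)_{j\le i}$. The point $s':=s+\sum_l\lambda_l\zeta^l$ belongs to $H_0\cap\dots\cap H_i$. By (4.13),
$$\|s'-s\|\le\sqrt{i+1}\,\|\lambda\|\le\varepsilon\le d.$$
Hence $u^{i+1}$ is defined and $\|u^{i+1}-u^0\|\le\|s'-u^0\|\le2d$. The induction thus reaches $i=n$, contradicting $i<n$. □

These estimates deteriorate near the relative boundary of $S$. The perturbations $\xi^j$ move the iterates far enough away from it.

**Lemma 4.4.** *Suppose that Step 1 of Algorithm 1.3 is executed infinitely often, and let $w^j$ be its $j$-th output.*

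(i) *We have $\mathrm d(w^j,S)=O(2^{-j})$. The iterates between $w^j$ and the next execution of Step 1 lie within $O(2^{-j})$ of $w^j$.*

(ii) *For infinitely many $j$, we have $P_S(w^j)\in S_{1/(2\sqrt n\,j)}$.*

*Proof.* The first estimate follows from Lemmas 2.3(i) and 4.2(i), since the residual at $w^j$ is at most $4^{-j}$. All $r_k$ are at most $1/4$. Hence, along consecutive steps accepted in Step 3, we have $\sqrt{r_{k+1}}\le(1/2)^{\nu-1}\sqrt{r_k}$. The total length of such steps, starting from $x^k$, is therefore at most
$$c_\nu\sqrt{r_k},\qquad c_\nu:=\big(1-(1/2)^{\nu-1}\big)^{-1}.\tag{4.15}$$
This proves (i).

Assertion (ii) is trivial if $V=\{0\}$, so assume otherwise. Let $z^j$ be the starting point of the $j$-th execution of Step 1, and put $p^j:=w^j-\xi^j$. By (i), these sequences are bounded and
$$z^j-\xi^j=p^{j-1}+O(2^{-j}),\qquad\mathrm d(z^j,S)=O(1/j).\tag{4.16}$$
Both basic methods are Fejér monotone with respect to $S$. Hence $\|w^j-z^j\|=O(1/j)$ by (2.1), and
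$$\|w^j\|^2\le\|z^j\|^2+2\langle s,w^j-z^j\rangle\quad\text{for all }s\in S.$$
Choose $\rho_0$ with $0\in S_{\rho_0}$. Minimizing over $s\in\rho_0(\mathbf B\cap V)$ gives
$$\|w^j\|^2\le\|z^j\|^2-2\rho_0\|P(w^j-z^j)\|.$$
Since $\langle\xi^j,w^j-z^j\rangle=O(j^{-2})$, this inequality and (4.16) yield
$$\|p^j\|^2\le\|p^{j-1}\|^2-2\rho_0\|P(p^j-p^{j-1})\|+O(j^{-2}).$$
Thus $\sum_j\|P(p^j-p^{j-1})\|<\infty$. As the harmonic series diverges, there is a sequence of multiples $J$ of $2n+1$, tending to infinity, along which
$$J\sum_{j=J+1}^{J+2n}\|P(p^j-p^{j-1})\|\to0.$$

Put $s^j:=P_S(w^j)$. By (i), $s^j=Pp^j+P\xi^j+O(2^{-j})$. Since $\xi^J=0$, we obtain
$$J(s^{J+i}-s^J)\to Pv^i\quad\text{for }i=1,\dots,2n.$$
Every unit vector $v\in V$ satisfies $\max_i\langle v,Pv^i\rangle=\|v\|_\infty\ge1/\sqrt n$. For large $J$ in our sequence, the support function of the closed convex set $J(S-s^J)\subseteq V$ is therefore at least $1/(2\sqrt n)$ on all unit vectors of $V$. This proves (ii). □

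We can now prove the main result.

**Theorem 4.5.** *Let $f$ be monotone, let $S$ be nonempty and bounded, and let $F$ have an error bound of exponent $\theta\in(1/2,1]$. Put $q:=\theta/(1-\theta)$. For every $x^0\in K$, every $\alpha>0$ and every choice of proximal pairs, Algorithm 1.3 has the following properties.*

(i) *If $\theta=1$ and $\nu=\infty$, it stops at a solution of EP after computing finitely many proximal pairs.*

(ii) *If $1<\nu<q$, it either stops at a solution or generates a sequence converging to a solution $x^*$. In the second case there are $k_0$ and $c>0$ such that, for all $k\ge k_0$, passing from $x^k$ to $x^{k+1}$ takes at most $n$ new proximal pairs, and*
$$\|x^k-x^*\|\le c\,2^{-\nu^{k-k_0}}.$$

(iii) *If the limit in (ii) lies in $\operatorname{ri}S$, in particular if the solution is unique, then there is $c'>0$ such that, for all large $k$,*
$$\mathrm d(x^{k+1},S)\le c'\,\mathrm d(x^k,S)^q.$$

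*Proof.* Each execution of Step 1 is finite, because the residuals of the basic method tend to zero. For hyperplane projections this follows from Lemma 2.3(ii). If Algorithm BFL is used, P3 and $S\ne\emptyset$ make $F$ finite on $K$, so that algorithm is well defined, and Proposition 3.1 and Lemma 2.3(i) apply. If Algorithm 1.3 stops, its last point lies in $S$ by Lemma 2.3(i).

We claim that, in both (i) and (ii), Step 1 is executed only finitely often. Suppose not. Take a large index $j$ from Lemma 4.4(ii), and put $\rho:=1/(4\sqrt n\,j)$. Let $x^k$ be $w^j$ or any later iterate preceding the next execution of Step 1. By Lemma 4.4(i),
$$0<d:=\mathrm d(x^k,S)=O(2^{-j}),\qquad P_S(x^k)\in S_\rho.$$
Since $q>1$ and $1/\rho=O(j)$, condition (4.12) holds when $j$ is large, uniformly over these iterates.

Lemma 4.3 gives $d\le\kappa r_k$. Together with Lemma 2.3(i), it also gives a point of the cycle with residual at most $3\varepsilon$ and with distance at most $2\kappa r_k$ from $x^k$. Since $r_k\le4^{-j}$, this distance is at most $\sqrt{r_k}$ for large $j$.

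If $q=\infty$, then $\varepsilon=0$. If $q<\infty$, there is a constant $C'$, independent of $j$ and $k$, such that for large $j$
$$3\varepsilon\le C'j^{q+2}r_k^q\le C'j^{q+2}4^{-j(q-\nu)}r_k^\nu\le r_k^\nu.$$
In either case, the test in Step 3 succeeds at every such $x^k$. Step 1 is then never executed again, a contradiction. The claim follows.

If $\nu=\infty$, an accepted step has residual zero and the algorithm stops. This proves (i).

In (ii), suppose that the algorithm does not stop. From some index $k_0$ on, every step is accepted, so $r_k\le4^{-\nu^{k-k_0}}$. By (4.15), $\{x^k\}$ converges to a point $x^*$ with $\|x^k-x^*\|\le c_\nu\sqrt{r_k}$. Lemmas 2.3(i) and 4.2(i) show that $x^*\in S$. This proves (ii).

If $x^*\in\operatorname{ri}S$, Lemma 4.3 applies with one fixed $\rho$ at all late iterates. Step 2 selects the least residual, so $r_{k+1}\le3C\rho^{-2}(C\,\mathrm d(x^k,S)/\rho)^q$. The same lemma at $x^{k+1}$ gives $\mathrm d(x^{k+1},S)\le\kappa r_{k+1}$. This proves (iii). □

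**Remark 4.6.** For a unique solution and $\theta=1$, termination is explicit. Suppose that $S=\{x^*\}$ and $\|x-x^*\|\le\gamma F(x)$ on $K$. Then *the cycle from any $u^0$ with $\|u^0-x^*\|\le\alpha/(18\gamma)$ contains $x^*$.*

To see this, normalize so that $x^*=0$ and $\gamma=1$. Pairs at points of this ball have $\|h\|\le1/4$, by Lemma 2.3(i). Taking $g=2h$ in (4.9) and using (4.4) and (2.3) gives $\langle h,y\rangle=0$. Inductively, each $H_i$ contains $x^*$, so each $u^i$ stays in the ball. As $u^i\notin H_i$, the dimension of $H_0\cap\dots\cap H_i$ drops at every step until $x^*$ is reached.

**Remark 4.7.** Monotonicity and boundedness of $S$ are not assumed in [3]. Also, the error bound there concerns the subsystem selected by a particular run, whereas (1.3) concerns the problem. When $L=S$ is bounded, the former implies (1.3) with $\theta=1$. Under the hypotheses of [3] alone, we claim only Proposition 3.1.

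## 5. Examples

The first example shows that Theorem 4.5 covers problems with neither weak sharpness nor semismoothness.

**Example 5.1.** Let $K$ be the unit disc in $\mathbb R^2$, let $R$ be the rotation through $\pi/2$, and let $q\in(1,\infty]$. Take a nondecreasing $1$-Lipschitz function $\omega$ with $|\omega(t)|\le|t|^q$ for $|t|\le1/2$. Define
$$G(y):=Ry+(\omega(y_1),\omega(y_2)),\qquad f(y,x):=\langle G(y),x-y\rangle.$$
Then $f$ is monotone and $0\in S$. For small $x\ne0$, put $y:=tR^{-1}x/\|x\|$, where $t:=(\|x\|/4)^{1/q}$ if $q<\infty$ and $t:=1/2$ otherwise. Then $\|x\|\le t\le1/2$, and
$$F(x)\ge t\|x\|-2t^{q+1}\ge t\|x\|/2.$$
Hence $S=\{0\}$, and Theorem 4.5 applies with $1/\theta=1+1/q$.

The solution is not weakly sharp, since $f(0,\cdot)=0$. The exact proximal point method with fixed $\alpha$, started in the interior of $K$, satisfies $\|x^{k+1}\|\ge\|x^k\|/(1+2\alpha)$, so it is at best linear.

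For finite $q$, one may give $\omega$ slope one on short intervals accumulating at $0$. At $y=(t,0)$ with $t$ inside these intervals, $G(y)-G'(y)y=(\omega(t)-t,0)$, which is not $o(\|y\|)$. Thus $G$ need not be semismooth at the solution.

For $\omega=0$ we have $F(x)=\|x\|$. Algorithm BFL may choose a unit vector $y^k$ with $\langle Ry^k,x^k\rangle=\eta\|x^k\|$. Its step is then parallel to $Ry^k$, so $\|x^{k+1}\|\ge\sqrt{1-\eta^2}\,\|x^k\|$. Its convergence can therefore be merely linear on a problem for which Algorithm 1.3 terminates.

**Example 5.2.** The condition $\theta>1/2$ cannot be relaxed to $\theta\ge1/2$. Let $K=[-1,1]$ and $f(y,x)=G(y)(x-y)$, where $G(\pm1)=\pm2$ and all difference quotients of $G$ lie in $[1,3]$. The unique solution is the zero $x^*$ of $G$. Taking $y=(x+x^*)/2$ gives $F(x)\ge|x-x^*|^2/4$, so the error bound holds with $\theta=1/2$.

Consider any deterministic rule that selects $t_0,t_1,\ldots\in K$, each from the values of $G$ at the earlier points. We construct $G$ together with nested intervals $I_k=[c_k-8^{-k},c_k+8^{-k}]$, where $c_0=0$ and $G(c_k\pm8^{-k})=\pm2\cdot8^{-k}$.

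Given $t_k$, put $c_{k+1}:=c_k-8^{-k}/4$ if $t_k\ge c_k$, and $c_{k+1}:=c_k+8^{-k}/4$ otherwise. Interpolate $G$ linearly on the two components of $I_k\setminus I_{k+1}$. The slopes are $14/5$ and $14/9$. Since $\mathrm d(t_k,I_{k+1})\ge8^{-k-1}$, the value $G(t_k)$ is now fixed and the construction continues.

The resulting $G$ is admissible, its zero $x^*$ is the common point of the intervals, and
$$|t_k-x^*|\ge8^{-k-1}\quad\text{for all }k.$$
Hence no deterministic method based on evaluations of $G$ converges superlinearly, in the number of evaluations, on this whole class. This applies to Algorithm 1.3 with hyperplane projections and the explicit pairs of Remark 2.4.
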